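\documentclass[a4paper]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\begin{frontmatter}

\title{A reverse Dyer--Frieze--McDiarmid inequality for most right-hand sides
and application to network flows and reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper bounds from below the expected value of a linear program with $m$
equality constraints and independent nonnegative costs. Under the residual life
condition of Chr\'etien and Corset, with parameter $\beta\ge1$, the right-hand
sides whose expected value is at most $t$ have volume at most $(\beta t)^mV/m!$,
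where $V$ is the volume of an explicit zonotope. The constant is best possible.
For exponential costs and any full rank matrix, the upper bound of Dyer, Frieze
and McDiarmid is therefore within a factor $e/\theta$ of the truth on all but a
fraction $\theta^m$ of the zonotope, although it can lose a factor arbitrarily
close to $m$ on a shortest path problem. For costs with a density and an
increasing failure rate, a convex program plays the role of the upper bound, and
the analogous statement holds with $16e$ in place of $e$. For Weibull costs with
shapes at least $\gamma>1$, it holds with $\gamma/(\gamma-1)$.
\end{abstract}

\end{frontmatter}

\section{Introduction and motivations}

The inequality of Dyer, Frieze and McDiarmid (DFM) bounds the expected value of a
random linear program from above. In reliability, where this value is a time to
failure, it is a bound from below that is safe. We ask how close the two kinds of
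bound can be brought.

\subsection{Problem statement}

Let $A\in\R^{m\times n}$ have rank $m$ and nonzero columns $a_1,\dots,a_n$. Let
$c_1,\dots,c_n$ be independent nonnegative costs with means
$\mu_i\in(0,\infty)$. These assumptions hold throughout. For $b\in\R^m$, set
\begin{equation}\label{lp}
z(b)=\min\{c\cdot x:\ Ax=b,\ x\ge0\},\qquad F(b)=\E[z(b)],
\end{equation}
with the value $+\infty$ when the program is infeasible.

Chr\'etien and Corset \cite{CC} modelled the inspection time of an aging system by
a shortest path in a directed acyclic graph (DAG) with Weibull arc lengths. They
proposed a lower bound on $F(b)$ under the assumption that, for some $\beta\ge1$,
\begin{equation}\label{mrl}
\E[c_i\mid c_i\ge h]\le\mu_i+\beta h
\quad\text{for all $i$ and all $h\ge0$ with }P(c_i\ge h)>0 .
\end{equation}
Their bound involves the probabilities $p_B$ that the various bases are optimal,
which are unknown in general, and it is subject to a sign condition. They also
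observed that the DFM bound, evaluated at a path, does no better than replacing
the costs by their means.

\subsection{Typical and exceptional right-hand sides}

We show that such a failure of the DFM bound is caused by the right-hand side, and
that no matrix produces it for most right-hand sides. Introduce the zonotope
\[
Z=\{Ax:\ 0\le x_i\le1/\mu_i\text{ for all }i\},\qquad V=\vol Z .
\]
For exponential costs, the DFM inequality gives $F\le m$ on $Z$. Our results are
the following.
\begin{itemize}
\item Under \eqref{mrl}, $\vol\{F\le t\}\le(\beta t)^mV/m!$, and the constant is
sharp for every $m$ and $\beta$ (Theorem \ref{main}). Hence
$F>\theta m/(e\beta)$ outside a fraction $\theta^m$ of $Z$, for every
$\theta\in(0,1)$. Neither the $p_B$ nor a sign condition appears.
\item For costs with a density and an increasing failure rate, $F$ is at most the
value $D$ of a deterministic convex program, and $F>\theta D/(16e)$ outside a
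fraction $\theta^m$ of $\{D\le1\}$ (Theorem \ref{ifr}). For Weibull costs with
shapes at least $\gamma>1$, one may replace $16e$ by $\gamma/(\gamma-1)$
(Theorem \ref{weib}).
\end{itemize}
These statements do not apply to a prescribed $b$, and an exceptional set cannot be
avoided. For exponential costs, the supremum of the ratio of the DFM bound to $F$
is exactly $m$, and shortest path problems in DAGs approach it
(Proposition \ref{worst}).

Section \ref{slp} proves the sharp inequality. Section \ref{snet} specializes it to
networks and treats the worst case. Section \ref{srel} deals with increasing failure
rates and Weibull distributions.

\section{Random linear programs}\label{slp}

A basis is a set $B$ of $m$ indices such that the submatrix $A_B$ is invertible. We
write
\[
C=A\R_+^n,\qquad C_B=A_B\R_+^m,\qquad y_B=(A_B^t)^{-1}c_B .
\]
A vector $b$ is \emph{regular} if it lies in no hyperplane spanned by columns of
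$A$. Almost every $b$ is regular. By duality,
$z(b)=\sup\{b\cdot y:A^ty\le c\}$. We shall use Shephard's formula \cite{She},
\begin{equation}\label{zon}
V=\sum_B\frac{|\det A_B|}{\prod_{j\in B}\mu_j},
\end{equation}
and the fact that a measurable, positively homogeneous $f:\R^m\to[0,\infty]$
satisfies
\begin{equation}\label{hom}
\vol\{f\le t\}=\frac{t^m}{m!}\int_{\R^m}e^{-f}\qquad(t>0).
\end{equation}

Lower bounds on $F$ are known for several structured programs, such as the
assignment problem \cite{GK}. Lyons, Pemantle and Peres \cite{LPP} bounded the
expected shortest path in an undirected graph with exponential lengths by the
effective resistance. Lov\'asz \cite{Lov} extended their inequality to polyhedra
whose blocker has $0$--$1$ vertices. For exponential costs, $\{y:A^ty\le c\}$ is the
zero cell of a Poisson hyperplane process, and $Z$ corresponds to the zonoid
classically associated with such a process. Sharp inequalities based on this zonoid
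are known for other functionals, notably vertex numbers \cite{SW,Sch}. We know of no
earlier converse of the following theorem that covers every matrix.

\begin{thm}{\rm(\cite{DFM}; see also \cite[Chapter 4]{Ste})}\label{dfm}
If the costs are exponential, then for every $b\in C$,
\[
F(b)\le\Delta(b):=\min_{Ax=b,\ x\ge0}\ \max_{\#I=m}\ \sum_{i\in I}\mu_ix_i .
\]
\end{thm}

As in \cite{DFM,CC}, we condition on the optimal basis. Define
\[
E_B=\{c_i\ge a_i\cdot y_B\text{ for all }i\notin B\},\qquad p_B=P(E_B).
\]
The event $E_B$ does not depend on $b$, which will allow us to integrate over $b$.

\begin{lem}\label{basis}
Suppose that the costs have densities, and let $b\in C$ be regular. Almost surely,
there is exactly one basis $B$ such that $b\in C_B$ and $E_B$ occurs. For this
basis, $z(b)=c_B\cdot A_B^{-1}b=b\cdot y_B$.
\end{lem}
{\bf Proof}. The program is feasible and bounded below, so it has a basis that is
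both primal and dual feasible, and any such basis gives the stated value. Almost
surely $c_i\ne a_i\cdot y_B$ for all $B$ and all $i\notin B$. If $B$ and $B'$ both
qualify, complementary slackness then forces the basic solution of $B'$ to be
supported in $B$. By regularity its support is all of $B'$, so $B'=B$.
\hfill$\Box$

\medskip
The next lemma reduces \eqref{mrl} to the exponential case. For $\beta=1$, it is the
classical comparison for lifetimes that are new better than used in expectation
\cite{BP}.

\begin{lem}\label{comp}
Assume \eqref{mrl}, and let $F_0$ be the expected value of \eqref{lp} for
independent exponential costs with means $\mu_i/\beta$. Then $F\ge F_0$.
\end{lem}
{\bf Proof}. Let $\psi(h)=\E[\min(c_i,h)]$. For almost every $h$, we have
$\psi'(h)=P(c_i\ge h)$ and $h\psi'(h)\le\psi(h)$. Thus \eqref{mrl} gives
\[
\mu_i-\psi(h)=\E[(c_i-h)_+]\le\big(\mu_i+(\beta-1)h\big)\psi'(h)
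\le\mu_i\psi'(h)+(\beta-1)\psi(h).
\]
Integrating from $\psi(0)=0$ yields
$\psi(h)\ge(\mu_i/\beta)(1-e^{-\beta h/\mu_i})$. The right-hand side is the same
truncated mean for an exponential variable of mean $\mu_i/\beta$.

Fix $b\in C$ and all costs but $c_i$. Then $z(b)$ is a nondecreasing, concave,
piecewise linear function of $c_i$. It is therefore a constant plus a nonnegative
combination of $c_i$ and of finitely many functions $\min(c_i,h)$. Replacing $c_i$ by
the exponential variable cannot increase its expectation. We make this replacement
for each $i$ in turn. \hfill$\Box$

\medskip
In \cite{CC}, $p_B$ is estimated from below. What we need is an estimate from above,
in terms of the conditional mean costs.

\begin{prop}\label{pb}
Suppose that the costs are exponential. For a basis $B$, let
$\bar c_B=\E[c_B\mid E_B]$. Then
\[
p_B\le\prod_{j\in B}\frac{\bar c_{B,j}}{\mu_j}.
\]
If equality holds, none of the vectors $A_B^{-1}a_i$ has two entries of opposite
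signs.
\end{prop}
{\bf Proof}. For $u\in\R_+^B$, put
\[
N_B(u)=\sum_{i=1}^n\frac{(u\cdot A_B^{-1}a_i)_+}{\mu_i},\qquad
J=\int_{\R_+^B}e^{-N_B(u)}\,du\in(0,\infty).
\]
The terms with $i\in B$ are $u_i/\mu_i$, and the others add up to
$-\log P(E_B\mid c_B=u)$. Hence $p_B=J/\prod_{j\in B}\mu_j$, and given $E_B$ the
vector $c_B$ has density $e^{-N_B}/J$.

By homogeneity, $\int e^{-sN_B}=s^{-m}J$. Differentiating at $s=1$ gives
$\E[N_B(c_B)\mid E_B]=m$. The linear form $\ell(u)=\sum_ju_j/\bar c_{B,j}$ also
satisfies $\E[\ell(c_B)\mid E_B]=m$. By Jensen's inequality,
\[
\prod_{j\in B}\bar c_{B,j}=\int_{\R_+^B}e^{-\ell}
=J\,\E\big[e^{N_B(c_B)-\ell(c_B)}\mid E_B\big]\ge J,
\]
which is the claim. Equality forces $N_B=\ell$ on the orthant. Each convex summand of
$N_B$ is then linear there, and this excludes entries of opposite signs.
\hfill$\Box$

\medskip
A \emph{circuit} is a minimal linearly dependent set of columns. We call it
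\emph{positive} if the coefficients of its linear relation all have the same sign.

\begin{thm}\label{main}
Assume \eqref{mrl} with $\beta\ge1$.

a. We have $\int_{\R^m}e^{-F}\le\beta^mV$. Equivalently, for all $t>0$,
\begin{equation}\label{sharp}
\vol\{b:\ F(b)\le t\}\le\frac{(\beta t)^m}{m!}\,V .
\end{equation}

b. For exponential costs and $\beta=1$, equality holds if and only if every circuit
with at least three columns is positive.

c. For no $m$ and $\beta$ can the factor $\beta^m$ be replaced by a smaller one.
\end{thm}
{\bf Proof}. a. By Lemma \ref{comp} and \eqref{zon}, it suffices to treat exponential
costs with $\beta=1$. For regular $b\in C$, Lemma \ref{basis} gives
\begin{equation}\label{mix}
\sum_{B:\,b\in C_B}p_B=1,\qquad
F(b)=\sum_{B:\,b\in C_B}p_B\ \bar c_B\cdot A_B^{-1}b .
\end{equation}
By convexity of the exponential, for almost every $b\in\R^m$,
\[
e^{-F(b)}\le\sum_Bp_B\,{\bf 1}_{C_B}(b)\exp(-\bar c_B\cdot A_B^{-1}b).
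\]
We integrate each term by setting $b=A_Bx$, and apply Proposition \ref{pb}:
\[
\int e^{-F}\le\sum_B\frac{p_B|\det A_B|}{\prod_{j\in B}\bar c_{B,j}}
\le\sum_B\frac{|\det A_B|}{\prod_{j\in B}\mu_j}=V .
\]
Formula \eqref{hom} turns this into \eqref{sharp}.

b. Suppose that a circuit contains three distinct indices $i,j,k$, and that the
coefficients of $j$ and $k$ have opposite signs. Remove $i$ from the circuit and
extend what remains to a basis $B$. The entries $j$ and $k$ of $A_B^{-1}a_i$ have
opposite signs. Proposition \ref{pb} is then strict for $B$, and so is part a.

Conversely, suppose that the condition holds. If $a_k=\rho a_i$ with $k\ne i$ and
$\rho>0$, delete column $k$ and give column $i$ the cost $\min(c_i,c_k/\rho)$. This
cost is exponential with rate $1/\mu_i+\rho/\mu_k$, and neither $F$ nor $Z$ changes.
We may thus assume that all circuits are positive.

Suppose that a regular $b$ lies in $C_B\cap C_{B'}$ with $B\ne B'$, and let $x\ne x'$
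be the two basic solutions. Consider the nonzero vectors of $\ker A$ whose nonzero
entries have the same signs as the corresponding entries of $x-x'$. One with minimal
support is supported on a circuit. Since this circuit is positive, it lies in
$\{i:x_i>x_i'\}\subset B$ or in $\{i:x_i'>x_i\}\subset B'$, which is impossible.
Each sum in \eqref{mix} therefore has a single term. Hence $p_B=1$ and
$\bar c_B=\mu_B$ for every $B$, and $\int e^{-F}=V$.

c. For $\beta=1$, apply part b to the identity matrix. For $\beta>1$, let $A$ consist
of $k$ copies of each coordinate vector, and let
$P(c_i\ge h)=(1+(\beta-1)h)^{-\beta/(\beta-1)}$. Then $\mu_i=1$, \eqref{mrl} is an
equality, and $V=k^m$. The minimum of $k$ costs has mean $(k\beta-\beta+1)^{-1}$, so
$\int e^{-F}=(k\beta-\beta+1)^m$. Let $k\to\infty$. \hfill$\Box$

\begin{cor}\label{typ}
Assume \eqref{mrl}, and let $b$ be random and independent of $c$.

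a. If $b$ is uniform on $Z$ and $\theta\in(0,1)$, then $F(b)>\theta m/(e\beta)$ with
probability at least $1-\theta^m$. For exponential costs, with at least this
probability,
\[
\frac\theta e\,\Delta(b)<F(b)\le\Delta(b).
\]

b. If $b$ has a density $q$ with finite entropy $\mathcal H=-\int q\log q$, then
\[
\E[z(b)]\ge\frac m{e\beta}\Big(\frac{e^{\mathcal H}}V\Big)^{1/m}.
\]
\end{cor}
{\bf Proof}. a. Take $t=\theta m/(e\beta)$ in \eqref{sharp} and use $m!\ge(m/e)^m$.
For the second claim, use Theorem \ref{dfm} and the bound $\Delta\le m$ on $Z$.

b. We may assume that $M=\E[F(b)]$ is finite. For $s>0$, Jensen's inequality gives
\[
\mathcal H-sM=\E\Big[\log\frac{e^{-sF(b)}}{q(b)}\Big]\le\log\int e^{-sF}
\le\log(\beta^mV)-m\log s .
\]
Letting $s\to\infty$ shows that $M>0$, and $s=m/M$ gives the result. \hfill$\Box$

\medskip
Part b is an equality, with $\beta=1$, when $A$ is the identity and the coordinates
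of $b$ and $c$ are independent standard exponential variables.

\section{Random flows and shortest paths}\label{snet}

\subsection{Linear programming formulation}

Consider a weakly connected directed graph with $m+1$ nodes and no loops. Let $A$ be
its incidence matrix with one row deleted. Then \eqref{lp} is the uncapacitated
minimum cost flow problem with demands $b$. In a degradation graph, $b$ is the change
in the distribution of a population of units over the states, and $z(b)$ is the least
total transition time that accounts for it. A single unit gives a shortest path
problem.

\begin{prop}
For such a matrix, Theorem \ref{main} and Corollary \ref{typ} hold with
\[
V=\det\big(A\,{\rm diag}(1/\mu_i)\,A^t\big).
\]
For a DAG with exponential costs and $\beta=1$, \eqref{sharp} is an equality exactly
when the graph becomes a tree after parallel arcs are merged and orientations are
ignored.
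\end{prop}
{\bf Proof}. Since $A$ is totally unimodular, $|\det A_B|=(\det A_B)^2$. The first
claim follows from \eqref{zon} and the Cauchy--Binet formula. The circuits of $A$ are
the cycles of the underlying multigraph, and the positive ones are the directed
cycles. A DAG has none of the latter, so Theorem \ref{main}.b gives the second claim.
\hfill$\Box$

\medskip
For networks, evaluating the lower bound thus requires one Laplacian determinant.

\subsection{The worst case of the DFM bound}

The next proposition quantifies the observation of \cite{CC} on shortest paths. It
allows the DFM bound to be minimized over all fractional flows.

\begin{prop}\label{worst}
Suppose that the costs are exponential.

a. For every $A$ and every $b\in C$, we have $\Delta(b)\le mF(b)$.

b. For every $m$, there are shortest path problems on DAGs with $m+1$ nodes for which
$\Delta(b)/F(b)$ is arbitrarily close to $m$.
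\end{prop}
{\bf Proof}. a. Let $r$ be the minimum of $\max_i\mu_ix_i$ over feasible $x$, so that
$\Delta(b)\le mr$. By linear programming duality, there is a $y$ with $b\cdot y=r$ and
$\sum_i(a_i\cdot y)_+/\mu_i\le1$. For $s\ge0$,
\[
P\big(z(b)\ge sr\big)\ge P(sA^ty\le c)\ge e^{-s}.
\]
Integrating over $s$ gives $F(b)\ge r$.

b. Join the source to each of the other $m$ nodes by an arc of mean $1$. Join each of
the $m-1$ intermediate nodes to the sink by an arc of mean $\delta$. Any unit flow
puts total mass $1$ on the $m$ arcs leaving the source, so $\Delta(b)\ge1$. Taking the
cheapest of these arcs and continuing to the sink gives $F(b)\le1/m+\delta$. Let
$\delta\to0$. \hfill$\Box$

\section{Application to reliability}\label{srel}

Weibull costs with shape $\gamma\ge1$ satisfy \eqref{mrl} with $\beta=1$, but a bound
that uses only their means can be far from the truth. The minimum of $k$ such costs
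has order $k^{-1/\gamma}$ rather than $1/k$. We now obtain bounds that match up to a
constant, for most $b$, by using the distributions themselves.

\subsection{Some properties of increasing failure rate distributions}

Let $H_i(t)=-\log P(c_i\ge t)\in[0,\infty]$, which vanishes for $t\le0$. We say that
the costs are \emph{IFR} if each $c_i$ has a density and each $H_i$ is convex. This
covers uniform distributions and the Weibull distributions
$H_i(t)=(t_+/\eta_i)^{\gamma_i}$ with $\gamma_i\ge1$. Define
\[
N(y)=\sum_{i=1}^nH_i(a_i\cdot y),\qquad K=\{N\le m\},\qquad
D(b)=\sup_{y\in K}b\cdot y,\qquad L=\{D\le1\}.
\]
Since $e^{-N(y)}=P(A^ty\le c)$, the convex program $D$ maximizes the dual objective
over the points that are dual feasible with probability at least $e^{-m}$.

The set $K$ is closed and convex, and contains a neighbourhood of $0$. It lies in
$\{y:a_i\cdot y\le T_i\}$ whenever $H_i(T_i)>m$. Its polar $K^\circ=L$ is thus compact
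and contains $0$ and all the $a_i/T_i$. In particular, $L$ is a convex body and $D$ is
finite on $C$. For exponential costs, $N$ is the support function of $Z$, so $L=Z/m$
and $\Delta\le D$.

The following upper bound comes from the conditioning argument of \cite{DFM}, applied
to $H_i(c_i)$ instead of $c_i$.

\begin{prop}\label{upper}
Suppose that the costs are IFR.

a. For regular $b\in C$, let $y^*=y_B$, with $B$ as in Lemma \ref{basis}. Then
$\E[N(y^*)]=m$.

b. For all $b\in C$, we have $F(b)\le D(b)$.
\end{prop}
{\bf Proof}. a. Each $H_i(c_i)$ is a standard exponential variable, so
$\E[H_i(c_i)\mid c_i\ge u]=1+H_i(u)$ whenever $P(c_i\ge u)>0$. Given $c_B$ and $E_B$,
the nonbasic costs are independent, each conditioned on $c_i\ge a_i\cdot y_B$. The
basic costs equal $a_j\cdot y_B$. Therefore
\[
\E\Big[\sum_{i=1}^nH_i(c_i)\ \Big|\ c_B,E_B\Big]=n-m+N(y_B).
\]
Averaging over $c_B$ and over the bases with $b\in C_B$ gives $n=n-m+\E[N(y^*)]$.

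b. For regular $b$, part a and Jensen's inequality give $\E[y^*]\in K$, whence
$F(b)=b\cdot\E[y^*]\le D(b)$. For general $b\in C$, fix a regular $b_0\in C$. Then
$b+b_0/k$ is regular for large $k$. As $z$ is lower semicontinuous, Fatou's lemma
gives
\[
F(b)\le\liminf_kF(b+b_0/k)\le\liminf_k\big(D(b)+D(b_0)/k\big)=D(b).
\]
\hfill$\Box$

\begin{lem}\label{geo}
Let $X$ be IFR, and let $X'$ be an independent copy. Let
$G:[0,\infty)\to[0,\infty)$ be concave, nondecreasing, and positive on $(0,\infty)$.
Then
\[
\E[\log G(X)]\ge\log\E\big[G(\min(X,X'))\big].
\]
\end{lem}
{\bf Proof}. Let $H(t)=-\log P(X\ge t)$, and let $\xi$ be a standard exponential
variable. The function $\varphi(s)=\sup\{t:H(t)\le s\}$ is concave and nondecreasing.
Moreover, $X$ has the law of $\varphi(\xi)$, and $\min(X,X')$ has that of
$\varphi(\xi/2)$. Writing $\mathcal G(g)=\exp\E[\log g(\xi)]$, it suffices to prove
\begin{equation}\label{gm}
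\mathcal G(g)\ge\E[g(\xi/2)]
\end{equation}
for every positive, concave, nondecreasing $g$ on $(0,\infty)$.

For $g=\min(\cdot,w)$, the difference of the logarithms of the two sides is
\[
\log w-\int_0^w\frac{1-e^{-t}}t\,dt-\log\frac{1-e^{-2w}}2 .
\]
It tends to $0$ as $w\to0$, and its derivative is $e^{-w}(1/w-1/\sinh w)\ge0$. So
\eqref{gm} holds for these functions.

By Jensen's inequality, $\mathcal G(f)/\mathcal G(f+g)\le\E[f(\xi)/(f+g)(\xi)]$.
Adding the same inequality for $g$ shows that $\mathcal G$ is superadditive. It is also
homogeneous, so \eqref{gm} holds for finite positive combinations of the functions
$\min(\cdot,w)$. A general $g$ is an increasing limit of such combinations, namely of
its dyadic piecewise linear interpolants, started from $(0,0)$ and extended by a
constant. Monotone convergence completes the proof. \hfill$\Box$

\subsection{The lower bound}

Following a classical route \cite{BaP}, we bound the volume of an intersection of slabs
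from below and then pass to the polar body. The concavity of the volume in each slab
width, which we use, also serves in \cite{Vol} to bound an expected volume from above.

\begin{prop}\label{slab}
Suppose that the costs are IFR. Let $S=\{y:|a_i\cdot y|\le c_i\text{ for all }i\}$ and
$\widetilde N(y)=\sum_iH_i(|a_i\cdot y|)=N(y)+N(-y)$. Then $\log\vol S$ is integrable
and
\[
\E[\log\vol S]\ge\log\int_{\R^m}e^{-2\widetilde N}.
\]
\end{prop}
{\bf Proof}. For $0\le k\le n$, let
\[
J_k=\int_{\R^m}\prod_{i\le k}{\bf 1}\{|a_i\cdot y|\le c_i\}
\prod_{i>k}e^{-2H_i(|a_i\cdot y|)}\,dy .
\]
The $i$th factor decays at least exponentially in $|a_i\cdot y|$, and $A$ has rank $m$.
Hence $0<J_k<\infty$ almost surely, and $\E[J_k]\le\int e^{-\widetilde N}<\infty$. In
particular, $(\log J_k)_+$ is integrable.

Fix $c_1,\dots,c_{k-1}$, and let $f$ be the product of all factors in $J_k$ except the
$k$th. This function is even and log-concave. By Pr\'ekopa's theorem \cite{Pre},
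marginals of log-concave functions are log-concave. The marginal of $f$ in the variable
$a_k\cdot y$ is also even, so it is nonincreasing on $\R_+$. Therefore
\[
G(t)=\int f(y)\,{\bf 1}\{|a_k\cdot y|\le t\}\,dy
\]
satisfies the assumptions of Lemma \ref{geo}. We have $J_k=G(c_k)$. If $c_k'$ is an
independent copy of $c_k$, then $P(\min(c_k,c_k')\ge u)=e^{-2H_k(u)}$, so $J_{k-1}$ is
the conditional expectation of $G(\min(c_k,c_k'))$. The lemma gives
\[
\E[\log J_k\mid c_1,\dots,c_{k-1}]\ge\log J_{k-1}.
\]
By induction, $\log J_n$ is integrable and $\E[\log J_n]\ge\log J_0$. \hfill$\Box$

\medskip
We need three results of convex geometry. Let $\omega_m$ be the volume of the Euclidean
unit ball. Every origin-symmetric convex body $M\subset\R^m$ satisfies
\begin{equation}\label{vp}
2^{-m}\omega_m^2\le\vol M\,\vol M^\circ\le\omega_m^2 .
\end{equation}
These are the inequalities of Kuperberg and of Blaschke--Santal\'o
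\cite[Corollary 1.6 and Theorem 1.1]{Kup}. By Rogers and Shephard \cite{RS}, every
convex body $M\subset\R^m$ satisfies $\vol(M-M)\le\binom{2m}m\vol M\le4^m\vol M$.

\begin{thm}\label{ifr}
Suppose that the costs are IFR, and let $\kappa=16e$.

a. We have $\vol L\le\vol\{F\le1\}\le\kappa^m\vol L$.

b. If $b$ is uniform on $L$ and $\theta\in(0,1)$, then with probability at least
$1-\theta^m$,
\[
\frac\theta\kappa\,D(b)<F(b)\le D(b).
\]
\end{thm}
{\bf Proof}. a. If $b\notin C$, Farkas' lemma gives a $y$ with $A^ty\le0$ and
$b\cdot y>0$, so $D(b)=\infty$. Thus $L\subset C$, and Proposition \ref{upper}.b gives
the first inequality.

For the second, write $h_M$ for the support function of a set $M$. Every point of $S$
is dual feasible, so $z\ge h_S$. Let $W=\int e^{-h_S}=m!\vol S^\circ$. Its logarithm is
integrable by \eqref{vp} and Proposition \ref{slab}. Jensen's inequality gives
\[
\exp\big(-F(b)-\E[\log W]\big)\le\E\big[e^{-h_S(b)}/W\big],
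\]
and the right-hand side has integral $1$ in $b$. Using \eqref{hom}, \eqref{vp} and
Proposition \ref{slab}, we get
\begin{equation}\label{half}
\vol\{F\le1\}\le\exp\E[\log\vol S^\circ]
\le\frac{\omega_m^2}{\int e^{-2\widetilde N}} .
\end{equation}

The function $h_L$ is the gauge of $K$. Since $N$ is convex and $N(0)=0$, we have
$N(y)\le m\,h_L(y)$ whenever $h_L(y)\le1$. On $(L-L)^\circ$ we have
$h_L(y)+h_L(-y)\le1$, and hence $\widetilde N\le m$. Convexity also gives
$2\widetilde N(y)\le\widetilde N(2y)$. Consequently,
\[
\int e^{-2\widetilde N}\ge2^{-m}\int e^{-\widetilde N}
\ge\frac{\vol\,(L-L)^\circ}{(2e)^m}
\ge\frac{\omega_m^2}{(4e)^m\vol(L-L)}
\ge\frac{\omega_m^2}{(16e)^m\vol L}.
\]
Substituting this in \eqref{half} proves part a.

b. Since $D\le1$ on $L$, the lower bound can fail only on $\{F\le\theta/\kappa\}$. By
part a and homogeneity, this set has volume at most $\theta^m\vol L$. \hfill$\Box$

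\subsection{Weibull costs}

For exponential costs, Theorem \ref{main} allows $\kappa=m/(m!)^{1/m}<e$. For Weibull
costs, the constant tends to $1$ as the shapes grow. The proof sums over the facets of
the convex hull of $0$ and the points $a_i/c_i$. A sum of this kind gives the expected
volume of isotropic Poisson polytopes in \cite{KMTT}.

\begin{thm}\label{weib}
Suppose that $c_i$ is Weibull with scale $\eta_i>0$ and shape
$\gamma_i\ge\gamma>1$.

a. Both parts of Theorem \ref{ifr} hold with $\kappa=\gamma/(\gamma-1)$.

b. Let $\varepsilon=1/\gamma$. Any $\kappa$ for which Theorem \ref{ifr}.a holds for all
such costs, all $m$ and all $A$ satisfies
\[
\kappa\ge e^{\varepsilon}(1-\varepsilon)^{-\varepsilon}\,
\frac{\sin\pi\varepsilon}{\pi\varepsilon}.
\]
The best such constant is therefore $1+1/\gamma+O(\gamma^{-2})$ as $\gamma\to\infty$.
\end{thm}
{\bf Proof}. a. Let $\rho=1-1/\gamma$. For regular $b\in C$, Proposition
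\ref{upper}.a and Jensen's inequality give
\[
e^{-F(b)}\le e^{-m/\gamma}\,\E\big[e^{-z(b)+N(y^*)/\gamma}\big].
\]
We split the expectation according to Lemma \ref{basis} and integrate over each $C_B$:
\[
\int e^{-F}\le e^{-m/\gamma}\sum_B|\det A_B|\,
\E\Big[{\bf 1}_{E_B}\frac{e^{N(y_B)/\gamma}}{\prod_{j\in B}c_j}\Big].
\]
Restricted to $E_B$, the law of $y_B$ has density
$|\det A_B|\,e^{-N(y)}\prod_{j\in B}H_j'(a_j\cdot y)$. For $u\ne0$, we have
$H_j'(u)/u=H_j''(u)/(\gamma_j-1)$. Set
\[
\Phi(y)=\sum_{i=1}^n\frac{H_i(a_i\cdot y)}{\gamma_i-1}.
\]
By the Cauchy--Binet formula,
\begin{align}
\int e^{-F}&\le e^{-m/\gamma}\int e^{-\rho N(y)}\sum_B(\det A_B)^2
\prod_{j\in B}\frac{H_j''(a_j\cdot y)}{\gamma_j-1}\,dy\nonumber\\
&=e^{-m/\gamma}\int e^{-\rho N}\det\nabla^2\Phi .\label{ma}
\end{align}

Convexity and the identity $uH_i'(u)=\gamma_iH_i(u)$ give
$H_i'(u)v\le H_i(v)+(\gamma_i-1)H_i(u)$ for all real $u,v$. Dividing by $\gamma_i-1$
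and summing, we obtain $\nabla\Phi(y)\cdot y'\le N(y')/(\gamma-1)+N(y)$. The supremum
over $y'\in K$ gives
\[
D(\nabla\Phi(y))\le\frac m{\gamma-1}+N(y).
\]
As $\rho m/(\gamma-1)=m/\gamma$, the right-hand side of \eqref{ma} is at most
$\int e^{-\rho D(\nabla\Phi)}\det\nabla^2\Phi$.

Consider the open set where all $a_i\cdot y$ are nonzero and $\nabla^2\Phi$ is
invertible. The map $\nabla\Phi$ is injective there, because a convex function is
affine between two points at which it has the same gradient. A change of variables now
yields
\[
\int e^{-F}\le\int e^{-\rho D}=\rho^{-m}\int e^{-D}.
\]
By \eqref{hom}, this is the volume bound with $\kappa=1/\rho$. The statement on random
$b$ follows as before.

b. Let $A$ be the identity, with $\eta_i=1$ and $\gamma_i=\gamma$. On $\R_+^m$, we have
$F(b)=\Gamma(1+\varepsilon)\sum_ib_i$ and
$D(b)=m^\varepsilon\|b\|_{1/(1-\varepsilon)}$. Thus
\[
\vol\{F\le1\}=\frac1{m!\,\Gamma(1+\varepsilon)^m},\qquad
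\vol L=\frac{m^{-\varepsilon m}\,\Gamma(2-\varepsilon)^m}
{\Gamma(1+(1-\varepsilon)m)}.
\]
We have
$\Gamma(1+\varepsilon)\Gamma(2-\varepsilon)
=(1-\varepsilon)\pi\varepsilon/\sin\pi\varepsilon$. By Stirling's formula, the $m$th
root of the ratio of the two volumes tends to the stated quantity. Both this quantity
and $1/(1-\varepsilon)$ equal $1+\varepsilon+O(\varepsilon^2)$. \hfill$\Box$

\section{Conclusion and perspectives}

For independent costs, condition \eqref{mrl} yields a sharp volume inequality for the
expected optimal value, valid for every full rank matrix. For exponential costs, it
matches the DFM bound up to a constant on most of $Z$, whereas shortest paths approach
the largest possible gap.

Two constants remain undetermined. First, we do not know whether $16e$ can be replaced
by $e$ in Theorem \ref{ifr}.a. By Theorem \ref{main}.b, no smaller value works for all
$m$. Second, the sharpness of \eqref{sharp} does not settle how large $\Delta(b)/F(b)$
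can be for exponential costs and typical $b\in Z$. If $A$ consists of $m$ copies of each
coordinate vector and all means equal $1$, then $\Delta(b)=\max_ib_i$ and
$F(b)=m^{-1}\sum_ib_i$, so this ratio tends to $2$ in probability. As $m\to\infty$, its
worst typical value therefore lies between $2$ and $e$.

\end{document}
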